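# Non-informative Estimation of Normal Mixtures: an Oracle Inequality for Every Density

Claude

*Autonomous unpublished manuscript*

SUMMARY

Independent improper priors on the components of a mixture give an improper posterior. Diebolt and Robert proposed discarding the allocations which leave a component with too few observations, and they left open the value of the resulting *pseudoposterior distribution*. We study it for normal mixtures on $\mathbf R^d$, with Jeffreys priors on the components and a geometric prior, depending on the sample size $n$, on their number. For independent observations from *any* density $f_0$, the expected squared Hellinger loss is at most $C\inf_k\{h^2(f_0,\mathcal M_k)+k\log^2 n/n\}$. Here $\mathcal M_k$ is the set of all $k$-component normal mixtures and $C$ depends only on $d$. No condition on tails, Kullback–Leibler divergences, means or covariances is needed, and the likelihood is not tempered. A second choice of the geometric prior gives the rate $k\log n/n$ uniformly on $\mathcal M_k$, at the price of a factor $\log n$ on the approximation error. The original univariate procedure, with $k$ fixed, also attains this rate uniformly on $\mathcal M_k$.

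*Keywords*: HELLINGER DISTANCE; IMPROPER PRIORS; JEFFREYS PRIOR; MISSING DATA; NON-INFORMATIVE MODELLING; ORACLE INEQUALITY; POSTERIOR CONTRACTION; ROBUSTNESS

## 1. INTRODUCTION

### 1.1. *Mixtures and Improper Priors*

A mixture likelihood contains terms in which some component receives no observation, so an improper prior on that component is never updated. Diebolt and Robert (1994) removed the terms which cannot be integrated. They presented this truncation as an *ad hoc* device, and its assessment is one of the two problems with which their paper ends.

There are reasons to distrust it. Two nearly coincident observations can form a component with an enormous marginal likelihood. A remote observation must recruit others to obtain a component of its own. Moreover, the usual theory of posterior contraction rests on prior probabilities, which do not exist here.

We show that, once the number of components is left free and suitably penalized, the method satisfies a Hellinger oracle inequality at every density. A single affine equivariant procedure is therefore consistent at every density, resistant to contamination by an arbitrary density, and adaptive to the quality of approximation by normal mixtures.

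Section 2 states the results. Section 3 establishes the properties of the Jeffreys prior that we need. Sections 4 and 5 contain the two main arguments, which compare a mixture with those obtained by adding and by removing components.

### 1.2. *Earlier Solutions*

Wasserman (2000) expressed the truncation as a data-dependent prior and obtained second-order frequentist coverage in correctly specified models. Stoneking (2014) recast it as a prior on the allocations. Other default priors link the components together (Roeder and Wasserman, 1997); see Grazian and Robert (2018) for a review.

Contraction rates for proper priors are generally derived from the mass of Kullback–Leibler neighbourhoods (Ghosal *et al.*, 2000). For normal mixtures, this involves smoothness and tail conditions (Kruijer *et al.*, 2010; Shen *et al.*, 2013; Canale and De Blasi, 2017) or bounded parameters (Ohn and Lin, 2023). A recent consistency theorem still assumes Kullback–Leibler support and a logarithmic moment (Preprint, 2026). The same divergence governs the theory of misspecified models (Kleijn and van der Vaart, 2006) and the oracle inequalities of Bhattacharya *et al.* (2019) for tempered likelihoods.

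Guarantees without such conditions have been obtained by giving up the likelihood. Examples are compression schemes (Ashtiani *et al.*, 2020) and $\rho$-estimators (Baraud *et al.*, 2017). For the latter, Lecestre (2023) proved Hellinger oracle inequalities for mixtures, with a remainder of order $k\log n/n$. Because ordinary posteriors can fail under a small Hellinger perturbation, Baraud and Birgé (2020) built a substitute for the posterior on the same principle. Our contribution is to show that, for normal mixtures, the Bayes formula on the truncated set of allocations suffices, with the loss of one logarithm. We know of no earlier inequality of this generality for a posterior based on the untempered likelihood.

### 1.3. *The Pseudoposterior Distribution*

Let $x_1,\ldots,x_n$ be independent with density $f_0$ on $\mathbf R^d$. Put $q=d+1$ and $[n]=\{1,\ldots,n\}$, and assume that $n\geq q$. The normal density with parameter $\gamma=(\mu,\Sigma)$ is denoted by $\phi_\gamma$. The Jeffreys prior

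$$J(\mathrm d\gamma)=c_d\,|\Sigma|^{-(d+2)/2}\,\mathrm d\mu\,\mathrm d\Sigma$$

is invariant under affine transformations. For $S\subset[n]$ with $s=|S|\geq q$, let

$$m(S)=\int\prod_{i\in S}\phi_\gamma(x_i)\,J(\mathrm d\gamma),\qquad \hat m(S)=\sup_\gamma\prod_{i\in S}\phi_\gamma(x_i)=(2\pi e)^{-sd/2}|\hat\Sigma_S|^{-s/2},$$

where $\hat\Sigma_S$ is the empirical covariance matrix. Both quantities are almost surely finite, and the normal–Wishart integral gives

$$m(S)=\kappa_s\,\hat m(S),\qquad \kappa_s\propto s^{-d/2}(2e/s)^{sd/2}\prod_{r=0}^{d-1}\Gamma\{(s-r)/2\}.\tag{1.1}$$

By Stirling's formula, $\kappa_s$ is of order $s^{-d(d+3)/4}$. We choose $c_d$ so that $\kappa_q=1$.

A mixture with $K$ components has parameter $\theta=(p,\gamma_1,\ldots,\gamma_K)$ and density $f_\theta=\sum_jp_j\phi_j$, where $\phi_j=\phi_{\gamma_j}$. Let $\pi_K$ be the product of the Dirichlet distribution $\mathscr D(1,\ldots,1)$ and $K$ copies of $J$. An allocation $z\in[K]^n$ is *admissible* if each block $S_j=\{i:z_i=j\}$ has at least $q$ elements. With prior weight proportional to $e^{-\lambda K}$ on $K$, the pseudoposterior distribution is

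$$\tilde\pi(K,\mathrm d\theta,z\,|\,x)=Z^{-1}e^{-\lambda K}\,\mathbf I\{z\text{ admissible}\}\prod_{i=1}^np_{z_i}\phi_{z_i}(x_i)\,\pi_K(\mathrm d\theta).\tag{1.2}$$

Changing $c_d$ amounts to shifting $\lambda$. We write $\tilde\pi_K$ for the conditional distribution given $K$. For $d=1$, this is the distribution of example 3 in Section 2.2 of Diebolt and Robert (1994), apart from an ordering of the weights which does not affect $f_\theta$.

## 2. FREQUENTIST PROPERTIES

### 2.1. *Unknown Number of Components*

Let $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$. Let $\mathcal M_k$ be the set of all mixtures of at most $k$ non-singular normal densities, and put $h^2(f,\mathcal M_k)=\inf_{g\in\mathcal M_k}h^2(f,g)$. The symbol $\bar{\mathbf E}$ denotes expectation over both the sample and the pseudoposterior distribution.

*Theorem 1.* There is a constant $C$, depending only on $d$, such that, for every density $f_0$, every $n\geq d+1$ and every $\lambda\geq 2(d+2)^2\log n$,

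$$\bar{\mathbf E}[h^2(f_0,f_\theta)]\leq C\inf_{k\geq1}\left\{\left(1+\frac{\log^2n}{\lambda}\right)h^2(f_0,\mathcal M_k)+\frac{k\lambda}{n}\right\}.\tag{2.1}$$

Moreover, $\bar{\mathbf E}[K]\leq C\inf_{k\geq 1}\{k+n\,h^2(f_0,\mathcal M_k)\}$.

By convexity, inequality (2.1) also holds for the posterior mean of $f_\theta$. Since finite normal mixtures are dense in the set of densities, we have the following consequence.

*Corollary 1.* If $\lambda=2(d+2)^2\log n+\log^2n$, then

$$\bar{\mathbf E}[h^2(f_0,f_\theta)]\leq C\inf_{k\geq1}\left\{h^2(f_0,\mathcal M_k)+\frac{k\log^2n}{n}\right\}.\tag{2.2}$$

In particular, the left-hand side tends to 0 for every density $f_0$.

#### 2.1.1. *Example 1*

Suppose that $f_0=(1-\eta)\sum_{r=1}^mv_rf_r+\eta f_*$, where $v$ is a probability vector and $f_*$ is an arbitrary density. Suppose also that $h^2(f_r,\mathcal M_k)\leq Ak^{-s}$ for all $r$ and $k$, with $s>0$. Convexity gives $h^2(f_0,\mathcal M_{mk})\leq Ak^{-s}+2\eta$, so the risk in corollary 1 is at most

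$$C(d,A)\{\eta+(m\log^2n/n)^{s/(s+1)}\}.$$

The bound is unchanged if each $f_r$ undergoes its own affine transformation, however extreme. Under the regularity and tail conditions of Shen *et al.* (2013), densities of smoothness $\alpha$ have $s=2\alpha/d$ up to logarithmic factors. This gives the usual rate $n^{-2\alpha/(2\alpha+d)}$, again up to logarithms.

#### 2.1.2. *Example 2*

If $\lambda=2(d+2)^2\log n$, the risk is at most $Ck\log n/n$ on the whole of $\mathcal M_k$, simultaneously for all $k$.

For fixed $k\geq2$, a standard argument shows that no estimator has a better rate. Take $w=c\log n/n$ and consider

$$(1-w)\,\mathscr N(0,I)+w\,\mathscr N\{jn^{-1/2}e_1,\mathrm{diag}(w^2,1,\ldots,1)\},\qquad1\leq j\leq\sqrt n.$$

Their $\chi^2$-divergences from $\mathscr N(0,I)$ are $O(w)$. Their mutual squared Hellinger distances are at least a constant times $w$, as is seen on the slab of width $2w$ around either narrow component. For small $c$, Fano's lemma gives a minimax lower bound of order $\log n/n$.

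### 2.2. *Fixed Number of Components*

Inequality (2.2) depends on the freedom to create components: when $K=1$, one remote observation determines the variance. Within the model, however, the original procedure is uniformly reliable.

*Theorem 2.* There is a constant $C$, depending only on $d$, such that, if $K\geq dk$ and $n\geq(d+1)K$, then under $\tilde\pi_K$

$$\sup_{f_0\in\mathcal M_k}\bar{\mathbf E}[h^2(f_0,f_\theta)]\leq C\,\frac{K\log n}{n}.$$

For $d=1$ we may take $K=k$. The weights may be arbitrarily small, so the assumption which motivated the truncation, that each true component has produced enough observations, is not required.

### 2.3. *Conventions*

From now on, $L=\log n$ and $\beta=2d+4$. The letter $C$ denotes constants which depend only on $d$ and may change from line to line. We fix a mixture

$$g=\sum_{l=1}^kw_lg_l,\qquad\varepsilon=h^2(f_0,g),$$

with normal components $g_l$ and positive weights. Since $h^2\leq2$ and $K\leq n$, we may assume that $k<n$ and that $n$ exceeds a constant depending on $d$. We shall use the following consequence of $W\leq a+e^{W-a}$: for an event $\Omega$ and $a\geq0$,

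$$\bar{\mathbf E}[\mathbf I_\Omega\, e^W]\leq e^a\quad\text{implies}\quad\bar{\mathbf E}[\mathbf I_\Omega W]\leq a+1.\tag{2.3}$$

## 3. PROPERTIES OF THE JEFFREYS PRIOR

### 3.1. *Sums over Partitions*

For $I\subset[n]$, let $Z_K(I)$ be the sum of $\prod_S|S|!\,m(S)$ over the unordered partitions of $I$ into $K$ blocks $S$ of size at least $q$. We set $Z_0(\emptyset)=1$. Let $\ell_\theta(I)$ be the sum of $\prod_{i\in I}p_{z_i}\phi_{z_i}(x_i)$ over the admissible allocations of $I$. The Dirichlet integral gives

$$\int\ell_\theta(I)\,\pi_K(\mathrm d\theta)=\frac{K!\,(K-1)!}{(|I|+K-1)!}\,Z_K(I).\tag{3.1}$$

Hence $Z=\sum_KV_KZ_K([n])$, with $V_K=e^{-\lambda K}K!\,(K-1)!/(n+K-1)!$. As $K(K+1)/(n+K)\geq1/n$,

$$V_{K+1}\geq\frac{e^{-\lambda}}{n}V_K,\qquad V_K\geq\frac1{n!}\left(\frac{e^{-\lambda}}{n}\right)^K.\tag{3.2}$$

*Lemma 1.* If $\varphi_1,\ldots,\varphi_t$ are normal densities and $v_1,\ldots,v_t\geq0$ have sum at most 1, then

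$$Z_t(I)\geq n^{-Ct}\,|I|!\sum_{\zeta\in[t]^I\ \text{admissible}}\ \prod_{i\in I}v_{\zeta_i}\varphi_{\zeta_i}(x_i).$$

*Proof.* Let $S_1,\ldots,S_t$ be the blocks of $\zeta$. By equation (1.1), $m(S_j)\geq n^{-C}\prod_{i\in S_j}\varphi_j(x_i)$. A multinomial probability is at most 1, so $\prod_j|S_j|!\geq|I|!\prod_jv_j^{|S_j|}$. Finally, each partition arises from $t!\leq n^t$ allocations. ∎

### 3.2. *Minimal Samples*

Under a proper prior, the ratio of the marginal likelihood to the true likelihood has expectation at most 1. The Jeffreys prior has a substitute for this property, which is also uniform in $f_0$.

It comes from harmonic analysis. Let $\Delta(a_0,\ldots,a_d)=|\det(a_1-a_0,\ldots,a_d-a_0)|$ and $1/r=1-1/(2q)$. Then, for every $F\geq0$ on $\mathbf R^d$,

$$\int\Delta(a_0,\ldots,a_d)^{-1/2}\prod_{i=0}^dF(a_i)\,\mathrm da_0\cdots\mathrm da_d\leq C\|F\|_r^q.\tag{3.3}$$

Such estimates go back to Christ (1984). This one is theorem 1 of Gressman (2011) for Lebesgue measure, with his $k$, $\alpha$ and $\gamma$ equal to $d$, $1$ and $\frac12$.

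*Lemma 2.* With probability at least $1-C/n$, every $T\subset[n]$ of size $q$ satisfies

$$m(T)=\hat m(T)\leq n^{q\beta}\prod_{i\in T}f_0(x_i).\tag{3.4}$$

On this event, each normal density exceeds $n^\beta f_0$ at no more than $d$ observations.

*Proof.* For $q$ points, $|\hat\Sigma_T|$ is a constant multiple of $\Delta^2$, so $\hat m(T)$ is a constant multiple of $\Delta^{-q}$. Inequality (3.3) with $F=f_0^{1/r}$ gives

$$\mathbf E\left[\Big\{\hat m(T)\Big/\prod_{i\in T}f_0(x_i)\Big\}^{1/(2q)}\right]\leq C.$$

Thus inequality (3.4) fails for a given $T$ with probability at most $Cn^{-\beta/2}=Cn^{-q-1}$, and there are at most $n^q$ sets $T$. The last assertion follows from the definition of $\hat m$. ∎

### 3.3. *Near and Remote Components*

Say that $\gamma$ is *near* $g_l$ if $\int(\phi_\gamma g_l)^{1/2}\geq n^{-\beta}$. For $l\in[k]$, let $\Gamma_l$ be the set of $\gamma$ for which $l$ is the first such index. The remaining parameters form the set $\Gamma_0$.

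*Lemma 3.*

(a) For $l\in[k]$, we have $J(\Gamma_l)\leq n^C$, and there is a normal density $g_l^+$ such that $\phi_\gamma\leq n^Cg_l^+$ for all $\gamma\in\Gamma_l$.

(b) For $\gamma\in\Gamma_0$, we have $\int\phi_\gamma\,\mathbf I\{\phi_\gamma\leq4n^\beta g\}\leq2n^{-2}$.

*Proof.* For part (a), invariance allows us to take $g_l$ standard normal. If $\Sigma$ has eigenvalues $\sigma_r^2$, then

$$\int(\phi_\gamma g_l)^{1/2}=\exp\{-\tfrac14\mu^{\mathrm T}(I+\Sigma)^{-1}\mu\}\prod_{r=1}^d\left(\frac{2\sigma_r}{1+\sigma_r^2}\right)^{1/2}.$$

Each factor is at most 1, so on $\Gamma_l$ each is at least $n^{-\beta}$. With $\tau=2n^{2\beta}$, this gives $1/\tau\leq\sigma_r\leq\tau$ and $\|\mu\|^2\leq8\beta\tau^2L$. The bound on $J(\Gamma_l)$ follows. Since $\|x-\mu\|^2\geq\|x\|^2/2-\|\mu\|^2$, we also have

$$\phi_\gamma(x)\leq\tau^dn^{4\beta}\exp\{-\|x\|^2/(4\tau^2)\},$$

and we take for $g_l^+$ the density of $\mathscr N(0,2\tau^2I)$.

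In part (b), the integral is at most $2n^{\beta/2}\int(\phi_\gamma g)^{1/2}\leq2kn^{-\beta/2}$, and $\beta\geq6$. ∎

## 4. ADDING COMPONENTS

### 4.1. *A Bounded Measure of Fit*

Let $\mathcal U_K$ be the set of functions $u=\sum_{j\leq K}p_j\phi_j$ with $p_j\geq0$ and $\sum_jp_j\leq1$, so that $\mathcal U_0=\{0\}$. Define

$$\psi_u=\frac{g-u}{g+u}\in[-1,1],\qquad D(u)=2\int g\psi_u=\int\frac{(g-u)^2}{g+u}+1-\int u.$$

If $f$ is a density with $f\geq u$, then $h^2(g,f)\leq2h^2(g,u)+2\int(f-u)\leq2D(u)$. Therefore

$$h^2(f_0,f)\leq2\varepsilon+4D(u).\tag{4.1}$$

*Lemma 4.* There is a function $Y\geq0$ of the sample, with $\mathbf E[Y]\leq C$, such that, for all $0\leq K\leq n$ and $u\in\mathcal U_K$,

$$nD(u)\leq8\sum_{i=1}^n\psi_u(x_i)+C\{n\varepsilon+(K+1)L+Y\}.$$

*Proof.* Write $\psi=\psi_u$, $D=D(u)$, $P\psi=\int f_0\psi$ and $\delta=\sqrt{f_0}-\sqrt g$. We have $\int g\psi^2\leq D$, $f_0-g=2\delta\sqrt g+\delta^2$ and $f_0\leq2g+2\delta^2$. Hence

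$$P\psi\geq D/2-2(D\varepsilon)^{1/2}-\varepsilon\geq D/4-5\varepsilon,\qquad P\psi^2\leq2D+2\varepsilon.$$

It follows that $\sum_i\psi(x_i)\geq nD/8-6n\varepsilon-Y_K$, where

$$Y_K=\sup_{u\in\mathcal U_K}\sum_{i=1}^n\{P\psi-\psi(x_i)-P\psi^2/16\}.$$

We bound $Y_K$ by symmetrization with a quadratic offset, as in Liang *et al.* (2015). With $\chi=\psi-\psi^2/32$, the summand equals $P\chi-\chi(x_i)-\{P\psi^2+\psi^2(x_i)\}/32$. Introduce an independent copy $x'$ of the sample and independent uniform signs $\xi_i$. By Jensen's inequality and symmetry,

$$\mathbf E[e^{Y_K/40}]\leq\mathbf E\sup_u\exp\left(\frac1{40}\sum_i\left[\xi_i\{\chi(x_i')-\chi(x_i)\}-\frac{\psi^2(x_i')+\psi^2(x_i)}{32}\right]\right).$$

For fixed $u$, $x$ and $x'$, the mean of the exponential over the signs is at most 1. This follows from $\cosh a\leq e^{a^2/2}$, $|\chi|\leq33|\psi|/32$ and $(33/32)^2/40\leq1/32$.

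It remains to discretize $u$. For each $j$, record the comparisons of $p_j\phi_j/g$ with the levels $n^{-2},2n^{-2},\ldots,n$ at the $2n$ sample points. When $p_j>0$, the function $\log(p_j\phi_j)$ is a quadratic polynomial. The record is then determined by the signs of $2n^4$ affine functions of its $(d+1)(d+2)/2$ coefficients. There are thus at most $n^C$ records for each $j$, and $n^{CK}$ in all.

Two functions $u$ with the same record have values of $\psi_u$ within $2/n$ of each other at every sample point, so their exponents differ by at most $C$. Consequently, $\mathbf E[e^{Y_K/40}]\leq n^{C(K+1)}$. For a sufficiently large $C$, the variable $Y=\max_K\{Y_K-C(K+1)L\}_+$ satisfies $\mathbf E[e^{Y/40}]\leq2$. ∎

### 4.2. *The Insertion Inequality*

A maximum likelihood estimator over a convex class cannot be improved by averaging it with another member of the class (Pfanzagl, 1988; van de Geer, 1993). The next lemma is a counterpart for the pseudoposterior distribution. It makes no use of the law of the sample, and it allows some components to be set aside.

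For $O\subset[K]$, write

$$u_O=\sum_{j\notin O}p_j\phi_j,\qquad n_O=\sum_{j\in O}|S_j|.$$

*Lemma 5.* Let $\lambda\geq L$. For every sample in general position and every measurable choice $O=O(\theta,z)$,

$$\mathbf E^{\tilde\pi}\left[\sum_{i=1}^n\psi_{u_O}(x_i)\,\Big|\,x\right]\leq C\{k\lambda+\mathbf E^{\tilde\pi}[K+n_O\,|\,x]\}.$$

*Proof.* For $A\subset[n]$, let $G(A)$ be the sum of $\prod_{i\in A}w_{\zeta_i}g_{\zeta_i}(x_i)$ over the maps $\zeta:A\to[k]$ which take each value either never or at least $q$ times. Apply lemma 1 to each of the $2^k$ possible ranges of $\zeta$. This gives

$$|A|!\,G(A)\leq n^{Ck}\sum_{t=0}^kZ_t(A).$$

Also, $\sum_AZ_K(A^c)Z_t(A)=\binom{K+t}{t}Z_{K+t}([n])\leq n^tZ_{K+t}([n])$. Together with inequality (3.2), these yield

$$\sum_K\sum_AV_KZ_K(A^c)\,|A|!\,G(A)\leq e^{Ck\lambda}Z.\tag{4.2}$$

By equation (3.1),

$$V_KZ_K(A^c)\,|A|!=e^{-\lambda K}\binom{n+K-1}{|A|}^{-1}\int\ell_\theta(A^c)\,\pi_K(\mathrm d\theta),\tag{4.3}$$

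and the binomial coefficient is at most $2^{n+K}$.

For admissible $z$, let $H=H(z,O)$ consist of the indices $i$ with $z_i\notin O$ which are not among the $q$ smallest of their block. Then $|H^c|\leq qK+n_O$. For fixed $\theta$ and $O$, the quantity $\ell_\theta(A^c)\prod_{i\in A}u_O(x_i)$ is the total weight of the allocations of $[n]$ which are admissible on $A^c$ and send $A$ outside $O$. These include every admissible $z$ with $A\subset H(z,O)$.

Average the resulting lower bounds on $\ell_\theta(A^c)$ over the $2^K$ sets $O$, and retain for each $z$ only the term $O=O(\theta,z)$. Expressions (4.2) and (4.3) then give

$$\mathbf E^{\tilde\pi}\left[2^{-n-2K}\sum_{A\subset H}\frac{G(A)}{\prod_{i\in A}u_O(x_i)}\,\Big|\,x\right]\leq e^{Ck\lambda}.\tag{4.4}$$

Put $a_{i0}=1$ and $a_{il}=w_lg_l(x_i)/\max\{u_O(x_i),g(x_i)/5\}$ for $l\in[k]$. The inner sum in inequality (4.4) is at least the sum of $\prod_{i\in H}a_{i\zeta_i}$ over the maps $\zeta:H\to\{0,\ldots,k\}$ which take each positive value either never or at least $q$ times.

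An arbitrary map is sent to one of this kind by replacing with 0 each positive value taken at most $d$ times. As $a_{il}\leq5$, the maps with a given image have total weight at most $(1+5n)^{dk}$ times the weight of that image. The inner sum is therefore at least

$$(1+5n)^{-dk}\prod_{i\in H}\left[1+\min\left\{\frac{g(x_i)}{u_O(x_i)},5\right\}\right]\geq n^{-Ck}\,2^{|H|}\exp\left\{\sum_{i\in H}\psi_{u_O}(x_i)\right\}.$$

Here we have used $\log\{(1+r)/2\}\geq(r-1)/(r+1)$ and $\log3>1$. Since $|\psi_{u_O}|\leq1$, inequality (4.4) implies that

$$\mathbf E^{\tilde\pi}\left[\exp\left\{\sum_{i=1}^n\psi_{u_O}(x_i)-2K-2|H^c|\right\}\,\Big|\,x\right]\leq e^{Ck\lambda}.$$

Jensen's inequality completes the proof. ∎

## 5. REMOVING COMPONENTS

Lemma 4 charges $\log n$ for each component that is kept, whereas lemma 5 charges only a constant for each observation that is set aside. We shall find a set $O$ which holds few observations and leaves few components outside it.

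Remote observations can make $Z$ arbitrarily small. We therefore compare each allocation with a family of partitions that share its troublesome blocks, after these have been reduced in size. Their marginal likelihoods then cancel and need not be estimated.

### 5.1. *The Frame of an Allocation*

Given $x$, draw independent auxiliary labels $y_i\in[k]$ with probabilities $w_lg_l(x_i)/g(x_i)$. They are conditionally independent of $(\theta,z)$, and $\bar{\mathbf E}$ now includes them. Let

$$B=\{i:\ f_0(x_i)>4g(x_i)\ \text{ or }\ w_{y_i}g_{y_i}(x_i)<n^{-3}g(x_i)\}.$$

Where $f_0>4g$, we have $f_0\leq4(\sqrt{f_0}-\sqrt g)^2$. The second condition has probability at most $kn^{-3}$. Hence

$$\mathbf E|B|\leq4n\varepsilon+1/n.\tag{5.1}$$

*Lemma 6.* For each admissible $z$, there are a set $R\subset[K]$ and subsets $T_j\subset S_j$, $j\in R$, of size at least $q$, whose union $U$ has the following properties.

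(a) $B\subset U$.

(b) Each label which occurs among $(y_i)_{i\notin U}$ occurs there at least $q$ times.

(c) If $t$ labels occur there, then $|R|\leq|B|+d(k-t)$ and $|U|\leq q\{|B|+d(k-t)\}$.

*Proof.* Start with $R$ empty. To *absorb* an index $i\notin U$, add it to $T_{z_i}$ if $z_i\in R$. Otherwise, add $z_i$ to $R$ and let $T_{z_i}$ consist of $i$ and $d$ other members of its block.

First absorb the members of $B$. Then, as long as some label has between 1 and $d$ representatives outside $U$, absorb them. That label never reappears outside $U$. There are thus at most $|B|+d(k-t)$ absorptions, and each adds at most one element to $R$ and at most $q$ elements to $U$. ∎

We make these choices by a fixed rule. For $j\notin R$, let $T_j$ be the $q$ smallest members of $S_j$; these act as minimal training samples in the sense of Berger and Pericchi (1996). For $j\in R$, define the *type* $l_j\in\{0,\ldots,k\}$ by $\gamma_j\in\Gamma_{l_j}$. The *frame* of $(\theta,z)$ is

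$$F=(K,R,(T_j)_{j\leq K},(l_j)_{j\in R}).$$

It determines $U$ and

$$T=\bigcup_{j\leq K}T_j,\qquad O=\{j\in R:l_j=0\},\qquad K'=K-|O|.$$

There are at most $n^{3|U|+qK'}$ frames with given $|U|$ and $K'$. Indeed, listing the members of $U$ with their components and types determines $R$, $O$ and $K$, and at most $K'$ sets of size $q$ remain to be chosen. Consequently,

$$\sum_Fn^{-4|U|-(q+1)K'}\leq4.\tag{5.2}$$

We also need to fit the observations outside $U$. For $\Lambda\subset[k]$, put $g_\Lambda=\sum_{l\in\Lambda}w_lg_l$ and

$$X_{i\Lambda}=\mathbf I\{y_i\in\Lambda,\ f_0(x_i)\leq4g(x_i)\}\,f_0(x_i)/g_\Lambda(x_i),$$

with $X_{i\emptyset}=0$. Then

$$\mathbf E[X_{i\Lambda}]\leq\int_{f_0\leq4g}\frac{f_0^2}{g}=\int_{f_0\leq4g}\left\{2f_0-g+\frac{(f_0-g)^2}{g}\right\}\leq1+9\varepsilon.$$

Thus the sum of $n^{-|U|}2^{-k}e^{-9n\varepsilon}\prod_{i\notin U}X_{i\Lambda}$, over all $U\subset[n]$ and $\Lambda\subset[k]$, has expectation at most $e$.

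Let $\Omega$ be the event on which this sum is at most $n$ and the conclusion of lemma 2 holds. Then $P(\Omega^c)\leq C/n$. On $\Omega$, if $U\supset B$ and $\Lambda$ is the set of labels occurring outside $U$,

$$\prod_{i\notin U}g_\Lambda(x_i)\geq n^{-|U|-1}2^{-k}e^{-9n\varepsilon}\prod_{i\notin U}f_0(x_i).\tag{5.3}$$

### 5.2. *The Effective Number of Components*

*Proposition 1.* If $\lambda\geq2(d+2)^2L$, then

$$\bar{\mathbf E}[K']\leq C(k+n\varepsilon L/\lambda),\qquad\bar{\mathbf E}[n_O]\leq C(k\lambda/L+n\varepsilon).$$

*Proof.* We work on $\Omega$ and consider a frame $F$ which is that of some $(\theta,z)$. Let $I=U^c$, let $\Lambda$ be the set of labels occurring in $I$, and put $t=|\Lambda|$.

*Step 1: the denominator.* Apply lemma 1 to the components of $g_\Lambda$. Keep only the allocations which send $q$ chosen representatives of each label to that label, the other indices being free. The representatives are not in $B$, so

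$$Z_t(I)\geq n^{-Ct}\,|I|!\prod_{i\in I}g_\Lambda(x_i).\tag{5.4}$$

Let $m_l(S)$ be the integral defining $m(S)$, restricted to $\Gamma_l$. For $l\geq1$, merge the sets $T_j$ of type $l$ into a single set $E_l$. If it is not empty, it has at least $q$ elements. Equation (1.1) and lemma 3(a) then give

$$m(E_l)\geq n^{-C}\prod_{i\in E_l}g_l^+(x_i)\geq n^{-C|E_l|}\prod_{j\in R:\,l_j=l}m_l(T_j).\tag{5.5}$$

In the sum defining $Z$, retain the partitions made of the sets $T_j$ for $j\in O$, the non-empty sets $E_l$, and $t$ blocks covering $I$. They have at most $|O|+2k$ blocks. We use $m\geq m_0$, the bound $|I|!/n!\geq n^{-|U|}$, and inequalities (3.2) and (5.3)–(5.5). The result is

$$Z\geq e^{-\lambda|O|-C(k\lambda+n\varepsilon)}\,n^{-C_1|U|}\prod_{j\in R}m_{l_j}(T_j)\prod_{i\notin U}f_0(x_i),\tag{5.6}$$

where $C_1$ depends only on $d$.

*Step 2: the numerator.* Define a probability distribution $\nu_F$ under which $p,\gamma_1,\ldots,\gamma_K$ are independent. The vector $p$ is uniform. The law of $\gamma_j$ is proportional to $\prod_{i\in T_j}\phi_\gamma(x_i)\,J(\mathrm d\gamma)$, restricted to $\Gamma_{l_j}$ when $j\in R$. Frames involving a $J$-null set $\Gamma_{l_j}$ have no posterior mass and are omitted. For a fixed frame, $\nu_F$ depends only on $(x_i)_{i\in T}$.

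In expression (1.2), bound $p_{z_i}$ by 1 for $i\in T$. Apply inequality (3.4) to the sets $T_j$ with $j\notin R$, of which there are at most $K'$. The factors $m_{l_j}(T_j)$ cancel with those in inequality (5.6). Thus, on $\Omega$ and on the set of $(\theta,z)$ with frame $F$,

$$\tilde\pi(K,\mathrm d\theta,z\,|\,x)\leq e^{C(k\lambda+n\varepsilon)}\,n^{C_1|U|}\,(n^{q\beta}e^{-\lambda})^{K'}\prod_{i\notin T}\frac{p_{z_i}\phi_{z_i}(x_i)}{f_0(x_i)}\ \nu_F(\mathrm d\theta).\tag{5.7}$$

*Step 3: summation.* Let $M$ be the number of $i\notin T$ with $z_i\in O$ and $\phi_{z_i}(x_i)\leq4n^\beta g(x_i)$. Any other $i\notin T$ with $z_i\in O$ satisfies $\phi_{z_i}(x_i)>n^\beta f_0(x_i)$, because $i\notin B$. By lemma 2, on $\Omega$,

$$n_O\leq|U|+d|O|+M\leq2|U|+M.\tag{5.8}$$

Now fix $F$ as a deterministic object, and condition on $(x_i)_{i\in T}$. Under $\nu_F$, we have $\gamma_j\in\Gamma_0$ for $j\in O$. Independence and lemma 3(b) give, for every such $\theta$,

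$$\mathbf E\left[\sum_{(z_i)_{i\notin T}}n^M\prod_{i\notin T}\frac{p_{z_i}\phi_{z_i}(x_i)}{f_0(x_i)}\ \Big|\ (x_i)_{i\in T}\right]\leq(1+2/n)^n\leq e^2.\tag{5.9}$$

Since $q\beta+q+1=(2d+3)(d+2)$, the condition on $\lambda$ ensures that $n^{q\beta}e^{-\lambda+\lambda/\beta}\leq n^{-q-1}$. Multiply inequality (5.7) by $e^{\lambda K'/\beta}n^{M-(C_1+4)|U|}$, integrate, and sum over all frames by using inequalities (5.9) and (5.2). We obtain

$$\bar{\mathbf E}\big[\mathbf I_\Omega\exp\{\lambda K'/\beta+LM-(C_1+4)L|U|\}\big]\leq e^{C(k\lambda+n\varepsilon)}.$$

By lemma 6 and inequality (5.1),

$$\bar{\mathbf E}|U|\leq C(k+n\varepsilon).\tag{5.10}$$

Implication (2.3) therefore gives

$$\lambda\,\bar{\mathbf E}[\mathbf I_\Omega K']+L\,\bar{\mathbf E}[\mathbf I_\Omega M]\leq C(k\lambda+n\varepsilon L).$$

We conclude with inequality (5.8). The event $\Omega^c$ contributes at most $C$ to each expectation, since $K'$ and $n_O$ are at most $n$. ∎

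### 5.3. *Proof of Theorem 1*

With $O$ determined by the frame, we have $u_O\in\mathcal U_{K'}$, $u_O\leq f_\theta$ and $K\leq K'+n_O$. Apply inequality (4.1), then lemma 4, then lemma 5 conditionally on $(x,y)$. This gives

$$n\,\bar{\mathbf E}[h^2(f_0,f_\theta)]\leq C\{n\varepsilon+k\lambda+\bar{\mathbf E}[n_O]+L\,\bar{\mathbf E}[K']\}.$$

By proposition 1, the right-hand side is at most $C\{n\varepsilon(1+L^2/\lambda)+k\lambda\}$.

Since $K\leq K'+|U|$, proposition 1 and inequality (5.10) also give $\bar{\mathbf E}[K]\leq C(k+n\varepsilon)$. Both assertions follow on taking the infimum over $g$ and $k$. ∎

### 5.4. *Proof of Theorem 2*

Take $g=f_0$, so that $\varepsilon=0$. We may assume that $n\geq3qK$, as the result is otherwise trivial. By inequality (5.1), the event $\Omega'=\Omega\cap\{B=\emptyset\}$ has probability at least $1-C/n$.

We use frames without types, so no blocks are merged and $\nu_F$ involves no restriction. On $\Omega'$, lemma 6 gives

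$$|R|+t\leq dk\leq K,\qquad|U|\leq qK,\qquad|T|\leq2qK.$$

At most $n^{CK}$ frames can therefore occur.

The comparison partitions must now have exactly $K$ blocks. Each label present in $I=U^c$ occurs there at least $q$ times. Hence $I$ contains at least $|I|/(2q)\geq K$ disjoint sets of size $q$ on each of which the label is constant, with every label of $\Lambda$ represented. Select $K-|R|\geq t$ of these sets, including at least one for each label. Give each selected set its own copy of the corresponding $g_l$, and divide $w_l$ equally between the copies. The argument for inequality (5.4) gives

$$Z_{K-|R|}(I)\geq n^{-CK}\,|I|!\prod_{i\in I}g_\Lambda(x_i).$$

By expressions (3.1), (3.2) with $\lambda=0$, and (5.3), the normalizing constant $\int\ell_\theta([n])\,\pi_K(\mathrm d\theta)$ is at least

$$n^{-CK}\prod_{j\in R}m(T_j)\prod_{i\notin U}f_0(x_i).$$

As in step 2, on $\Omega'$ and on the set of $(\theta,z)$ with frame $F$,

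$$\tilde\pi_K(\mathrm d\theta,z\,|\,x)\leq n^{CK}\prod_{i\notin T}\frac{p_{z_i}\phi_{z_i}(x_i)}{f_0(x_i)}\ \nu_F(\mathrm d\theta).\tag{5.11}$$

Write $\psi=\psi_{f_\theta}$. We have $\int f_\theta\psi=-D(f_\theta)/2$ and $\int f_\theta\psi^2\leq D(f_\theta)$. As $e^a\leq1+a+a^2$ for $|a|\leq1$, it follows that $\int f_\theta e^{\psi/2}\leq1$.

Multiply inequality (5.11) by $\exp\{\sum_i\psi(x_i)/2\}$. The indices in $T$ contribute at most $e^{qK}$. Summing over $z$, integrating over the observations outside $T$, and summing over frames, we find

$$\bar{\mathbf E}\left[\mathbf I_{\Omega'}\exp\left\{\tfrac12\sum_{i=1}^n\psi(x_i)\right\}\right]\leq n^{CK}.$$

By implication (2.3) and the bound on the probability of $\Omega'$, we have $\bar{\mathbf E}[\sum_i\psi(x_i)]\leq CKL$. Lemma 4 and inequality (4.1), with $u=f_\theta$, complete the proof. ∎

## 6. CONCLUSION

For density estimation with normal components, the truncation of Diebolt and Robert (1994) has a frequentist justification which does not require the mixture model to be true. Two features account for this. The Jeffreys marginal likelihood of a minimal sample obeys the same tail bound under every density. In addition, the missing data structure allows unexplained observations to be isolated in blocks whose weights cancel from the posterior odds.

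The results have limits. The prior on $K$ depends on $n$, and we have not optimized the constants or their dependence on $d$. The loss concerns the density rather than the individual components. Although the probability of each partition is explicit up to normalization, we make no claim about the time needed to simulate from distribution (1.2).

Two questions remain. We do not know whether a single prior on $K$ can combine the constant factor in corollary 1 with the remainder $k\log n/n$ of example 2. Nor do we know whether $K\geq k$ suffices in theorem 2 when $d\geq2$.
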